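\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\xs}{x^\star}
\newcommand{\ys}{y^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\nav}[1]{\lVert #1\rVert_{\mathrm{av}}}
\newcommand{\nT}[1]{\lVert #1\rVert_{\mathbb{T}}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\Min}{\mathrm{Min}}

\title{Re-entrant Landscape Complexity for the Empirical Risk\\ of Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

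\begin{document}
\maketitle

\begin{abstract}
Maillard, Ben Arous and Biroli computed the annealed complexity of the square loss of a random generalized linear model on the sphere, and asked for which activations and sampling ratios $\alpha$ the landscape is rough. The answer is usually sought in the form of a trivialization threshold. We show that in general there is no such threshold. Uniformly close to $\tanh$ there is a smooth increasing activation whose noiseless landscape alternates infinitely often, as $\alpha$ grows, between having the signal as its only local minimum and having exponentially many local minima in every small cap of the sphere. Both statements hold with high probability. The annealed complexity of this model is infinite for every $\alpha>1$ and every range of overlaps, so it detects none of the transitions. Compactly supported perturbations of $\tanh$ already give arbitrarily many transitions. If the activation of each sample is drawn from a finite list of increasing functions, the phase diagram can be prescribed on any two disjoint compact sets of ratios. Our lower bounds come from a high-dimensional version of Kronecker's approximation theorem.
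\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

A basic question about a non-convex empirical risk is how many samples are needed to remove its spurious local minima. In Gaussian models of random landscapes, the Kac-Rice formula reveals a \emph{topological trivialization}: the mean number of critical points stops being exponential once a confining or external field passes a threshold \citep{fyodorov,belius}. \citet{mbb} extended this method to generalized linear models (GLMs) with $m\simeq\alpha n$ samples in dimension $n$. Under a technical hypothesis they obtained the \emph{annealed complexity}, which is the growth rate of the mean number of critical points. They also gave a replica prediction for the \emph{quenched complexity}, which is the growth rate of the typical number. The main problem they left open is to find the activations and the values of $\alpha$ for which these complexities are positive.

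There has been substantial progress on the annealed side. \citet{ams} bounded the mean number of local minima of multi-index models without that hypothesis. \citet{ms} gave conditions under which a weak form of trivialization holds for all large $\alpha$, whereas uniform convergence requires $m\gtrsim n\ln n$ \citep{mei}. They also conjectured the exact threshold for robust regression. \citet{mbonb} used the annealed formulas to compute trivialization thresholds for phase retrieval numerically. These works are organized around one transition, from a rough landscape at small $\alpha$ to a simple one at large $\alpha$.

Two improvements of the theory would turn this picture into a general answer. The first is a monotonicity theorem, stating that a landscape without spurious minima at one ratio has none at larger ratios. The second is a comparison theorem, stating that a sufficiently large annealed complexity forces typical instances to be rough. Here we show that both statements are false. They fail in the most favourable setting, with Gaussian data, no noise, and an increasing activation known to the observer.

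Lower bounds on the number of local minima of a single neuron go back to \citet{ahw}, see also \citet{safran}. Those examples use specially designed data sets that the neuron cannot fit exactly. \citet{wdj} show that a benign population landscape need not transfer to the empirical risk when the loss is non-smooth. \citet{lacroix} study the annealed complexity of superpositions of plane waves, which resemble the perturbations used below. A gap between quenched and annealed complexities is predicted by replica computations \citep{ros,mbb}. We know of no earlier proof that the spurious minima of a random GLM can disappear and then come back as the sampling ratio grows. The closest analogue concerns the test error, which can increase with the sample size \citep{nakkiran} and can have many peaks as a function of the model size \citep{chen,dohmatob}.

\subsection{Main results}

Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\R^n$, and let $\xs\in\Sp^{n-1}$ be the signal. We study the loss called $L_2$ by \citet{mbb}:
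\begin{equation}\label{eq:L}
L^\phi(x)\equiv\frac1{2m}\sum_{\mu=1}^m\big[\phi(\xi_\mu\cdot x)-\phi(\xi_\mu\cdot\xs)\big]^2,\qquad x\in\Sp^{n-1}.
\end{equation}
The activation $\phi$ is fixed and $n,m\to\infty$ with $m/n\to\alpha>1$. We write w.h.p.\ for ``with probability tending to one''. For an open interval $Q\subseteq(-1,1)$, let $\Crit_n(Q)$ and $\Min_n(Q)$ be the numbers of critical points and of local minima with overlap $x\cdot\xs\in Q$. A \emph{cap} is a set $B(x,r)\equiv\{x'\in\Sp^{n-1}:\|x'-x\|\le r\}$.

\begin{defn}
The landscape is \emph{benign} if the Riemannian Hessian has a negative eigenvalue at every critical point other than $\xs$. A \emph{well of depth $h>0$} of a continuous function $F$ on the sphere is a cap $B(x_1,r)$, with $0<r<1$, such that $F(x)\ge F(x_1)+h$ whenever $\|x-x_1\|=r$.
\end{defn}

In a benign landscape, $\xs$ is the only local minimum. Every well contains a local minimum in its interior. We denote by $\cA$ the set of $\mathcal C^\infty$ functions $\psi:\R\to\R$ such that $\psi'>0$ and $\psi,\psi',\psi''$ are bounded. It contains $\tanh$, $\arctan$ and the sigmoid.

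\begin{theorem}[Infinitely many transitions]\label{thm:main}
Let $\phi_0\in\cA$ and $\eps>0$. There is a $\mathcal C^\infty$ activation $\phi$ with $\phi'>0$, $\|\phi-\phi_0\|_\infty\le\eps$ and $\phi=\phi_0$ on $[-1/\eps,1/\eps]$, and there are intervals
\[
I_1<J_1<I_2<J_2<\cdots,
\]
each of the form $[A,e^A]$ with $A\ge2$, such that for every $k\ge1$:
\begin{itemize}
\item[$(i)$] If $\alpha\in I_k$, then w.h.p.\ $L^\phi$ is benign and has no critical point with overlap in $[1/k,1)$.
\item[$(ii)$] If $\alpha\in J_k$, then w.h.p.\ every cap of radius $1/k$ contains at least $e^{kn}$ disjoint wells of $L^\phi$, of a depth that does not depend on $n$.
\end{itemize}
\end{theorem}

For instance, the typical value of $\frac1n\ln\Crit_n((\frac12,1))$ is $-\infty$ on $I_k$ and at least $k$ on $J_k$, for all large $k$. The mean number of critical points behaves very differently.

\begin{theorem}[The annealed complexity]\label{thm:ann}
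The activation of Theorem~\ref{thm:main} can be chosen so that, for every $\alpha>1$ and every non-empty open interval $Q\subseteq(-1,1)$,
\[
\lim_{n\to\infty}\frac1n\ln\EE\,\Min_n(Q)=+\infty .
\]
\end{theorem}

This activation is not in $\cA$. The next result shows that this is unavoidable, and describes what remains true within $\cA$.

\begin{theorem}[Activations with bounded derivatives]\label{thm:finite}
Let $\phi_0\in\cA$, $\eps>0$ and $N\ge1$. There is $\phi_N\in\cA$, equal to $\phi_0$ outside a compact set and with $\|\phi_N-\phi_0\|_\infty\le\eps$, for which $(i)$ and $(ii)$ hold for all $k\le N$, and
\[
\liminf_{n\to\infty}\frac1n\ln\EE\,\Min_n(Q)\ge N
\]
whenever $1+1/N\le\alpha\le\max J_N$ and $Q$ has length at least $4/N$. Conversely, for every $\psi\in\cA$ and all large enough $\alpha$, $L^\psi$ is benign w.h.p.
\end{theorem}

Take $\phi_0=\tanh$ and $N\ge8$. Then $\phi_N$ is ``well-behaved'' in the sense of \citet{mbb}, and $t\phi_N'(t)$ and $\phi_N''(t)$ are bounded, as their proofs require. For $\alpha\in I_N$ and $Q=(\frac12,1)$, the annealed complexity is at least $N$, while $\Crit_n(Q)=0$ w.h.p.

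\paragraph{A note on the spherical constraint}
For increasing $\phi$, the function \eqref{eq:L} increases along every ray of $\R^n$ starting at $\xs$. This is the classical reason why monotone neurons are easy to learn, see e.g.\ \citet{yehudai}. The spurious minima above are therefore specific to the spherical model. The estimation problem itself is easy for every $\alpha>1$, since one can invert $\phi$ and solve a linear system. So the rough phases do not correspond to computationally hard phases.

\medskip
The phases of Theorem~\ref{thm:main} are far apart. We can place them freely if the samples come from several types of sensors. Let $j_1,\dots,j_m\in\{1,\dots,r\}$ be i.i.d.\ types, independent of the data and known to the observer, and let
\begin{equation}\label{eq:mix}
L^{\mathrm{mix}}(x)\equiv\frac1{2m}\sum_{\mu=1}^m\big[\phi^{(j_\mu)}(\xi_\mu\cdot x)-\phi^{(j_\mu)}(\xi_\mu\cdot\xs)\big]^2,\qquad x\in\Sp^{n-1}.
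\end{equation}

\begin{theorem}[Every phase diagram occurs]\label{thm:mix}
Let $\mathcal B$ and $\mathcal R$ be disjoint compact subsets of $(1,\infty)$, and let $M\ge1$. There are an integer $r$, a law for the types, constants $g,K\ge1$, and increasing activations of the form
\[
\phi^{(j)}(t)=g^j\,t\qquad\text{or}\qquad\phi^{(j)}(t)=g^j\Big(t+\frac{\cos Kt}{2K}\Big),
\]
such that w.h.p.\ $L^{\mathrm{mix}}$ is benign if $\alpha\in\mathcal B$, and has at least $e^{Mn}$ local minima if $\alpha\in\mathcal R$.
\end{theorem}

Section~\ref{sec:main} proves Theorem~\ref{thm:main}, Section~\ref{sec:ann} proves Theorems~\ref{thm:ann} and~\ref{thm:finite}, and Section~\ref{sec:mix} proves Theorem~\ref{thm:mix}. Four technical lemmas are proven in Appendix~\ref{app}. We use neither the Kac-Rice formula nor the replica method.

\subsection{Outcomes, limitations and perspectives}

In general, the set of ratios at which a GLM is rough is not an interval, and the annealed complexity need not locate it. A theorem that identifies a trivialization threshold must therefore assume more about the activation than smoothness, monotonicity and bounded derivatives. Our examples contradict none of the theorems cited above, and they do not rule out a single threshold for a particular activation such as $\tanh$.

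We do not describe the landscape between the intervals $I_k$ and $J_k$. We do not count the saddles in the benign phases, and we do not determine where gradient descent ends in the rough ones. It is also open whether Theorem~\ref{thm:mix} holds with a single activation.

\section{Proof of Theorem~\ref{thm:main} for the typical landscape}\label{sec:main}

We add fast oscillations to $\phi_0$ in a sequence of distant windows. While $\alpha$ is small compared to the position of a window, every $x$ sends only a small multiple of $n$ samples into it, and these cannot create a local minimum. Once $\alpha$ is large, every $x$ sends many more than $n$ samples into the window, and they create wells. At still larger $\alpha$ the oscillations average out.

\subsection{Notation and classical estimates}

For $u\in\R^m$, $\av u$ is the mean of its entries, $\nav u\equiv\av{u^2}^{1/2}$, and $\nT u\equiv\min_{k\in\mathbb Z^m}\nav{u-2\pi k}$. Products and scalar functions of such vectors are taken entrywise. For a matrix $Z$ with $m$ rows we set $\nav Z\equiv\max_{\|v\|=1}\nav{Zv}$, so that $\|Z^\intercal u/m\|\le\nav Z\nav u$. The matrix $\Xi$ has rows $\xi_\mu$, and $\ys\equiv\Xi\xs$.

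We write $\nabla$ for the Euclidean gradient and $\mathrm{grad}$ for the Riemannian one. At a critical point $x$ of a function $F$ on the sphere, $\nabla F(x)=tx$ for a multiplier $t\in\R$. The Riemannian Hessian is then the restriction of the form $\nabla^2F(x)-t\,\mathrm I$ to $x^\perp$.

Given $\psi\in\cA$, we let $\ell(y,\ys)\equiv\frac12[\psi(y)-\psi(\ys)]^2$. Its first two derivatives in $y$ are denoted $\ell_1$ and $\ell_{11}$. Both are bounded, and $\ell_1$ is Lipschitz.

We use two classical facts, which can be found in \citet{ds}.
\begin{itemize}
\item[(G1)] If $f$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\PP[f\ge\EE f+s]\le e^{-s^2/(2\Lambda^2)}$ for $s\ge0$.
\item[(G2)] With probability at least $1-2e^{-s^2/2}$, all singular values of an $N\times d$ standard Gaussian matrix with $N\ge d$ lie in $[\sqrt N-\sqrt d-s,\sqrt N+\sqrt d+s]$.
\end{itemize}
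In particular $\nav\Xi\le2$ w.h.p. The following standard consequence is proven in Appendix~\ref{app:lln}.

\begin{lemma}[Uniform law of large numbers]\label{lem:lln}
Let $f:\R^3\to\R$ be continuous with at most linear growth, and let $\eps>0$. There is $A$ such that, if $\alpha\ge A$, then w.h.p., for all unit vectors $v_1,v_2,v_3$,
\[
\big|\av{f(\Xi v_1,\Xi v_2,\Xi v_3)}-\EE f(\xi\cdot v_1,\xi\cdot v_2,\xi\cdot v_3)\big|\le\eps,\qquad\xi\sim\mathcal N(0,\mathrm I_n).
\]
\end{lemma}

\subsection{The benign phases}

The important feature of the next proposition is that it allows any monotone behaviour of $\phi$ outside $[-R,R]$.

\begin{proposition}[The tails cannot create minima]\label{prop:benign}
Let $\psi\in\cA$ and $q_0>0$. There is $A>1$ such that, for every $A'\ge A$, there is $R$ with the following property. Let $\phi$ be $\mathcal C^2$, non-decreasing and equal to $\psi$ on $[-R,R]$, and let $\alpha\in[A,A']$. Then w.h.p.\ $L^\phi$ is benign, and all its critical points other than $\xs$ have overlap less than $q_0$.
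\end{proposition}

\begin{proof}
For a unit vector $x\ne\xs$, put $q\equiv x\cdot\xs$ and $e\equiv(x-\xs)/\|x-\xs\|$, and define
\[
\mathsf a\equiv\EE\,\ell_{11}(\xi\cdot x,\xi\cdot\xs),\qquad\mathsf b\equiv\EE\,\psi'(\xi\cdot x)\psi'(\xi\cdot\xs).
\]
These are continuous functions of $q\in[-1,1]$, so $\mathsf b\ge\mathsf b_0$ for a constant $\mathsf b_0>0$. Gaussian integration by parts gives $\EE[\ell_1(\xi\cdot x,\xi\cdot\xs)\,\xi]=\mathsf ax-\mathsf b\xs$. We can write $\ell_1(y,\ys)=D(y,\ys)(y-\ys)$, where
\[
D(y,\ys)\equiv\psi'(y)\int_0^1\psi'\big(\ys+s(y-\ys)\big)\,\mathrm ds
\]
is positive, bounded and continuous. Taking the scalar product with $x-\xs$, whose squared norm is $2(1-q)$, we get
\begin{equation}\label{eq:ab}
2\,\EE\big[D(\xi\cdot x,\xi\cdot\xs)(\xi\cdot e)^2\big]=\mathsf a+\mathsf b .
\end{equation}

\emph{Choice of the constants.} Let $\eps<\min(q_0,1/4)$ be small enough in terms of $\psi$. Below, $O(\eps)$ hides constants that depend only on $\psi$. Choose $B\ge1$ with $\EE((\xi\cdot e)^2-B^2)_+\le\eps$. Let $A$ be given by Lemma~\ref{lem:lln} for the three functions $\ell_{11}(y,\ys)$, $\ell_1(y,\ys)\ys$ and $D(y,\ys)\min(z^2,B^2)$.

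Given $A'$, choose $\beta\le\min(\eps^2/16,\eps/B^2)$ such that $\beta\ln(2eA'/\beta)<\eps^2/32$. Let $S$ be a set of $\lfloor\beta n\rfloor$ samples, and $\Xi_S$ the corresponding submatrix. By (G1) and (G2), outside an event of probability $3e^{-\eps^2n/32}$, we have $\|\Xi_S\xs\|\le\eps\sqrt n/2$ and the singular values of $\Xi_S^\intercal$ are at least $\sqrt n/2$. There are at most $(2eA'/\beta)^{\beta n}$ such sets. Hence w.h.p.
\begin{equation}\label{eq:span}
\text{if }|S|\le\beta n,\text{ the projection of }\xs\text{ on }\mathrm{Span}(\xi_\mu)_{\mu\in S}\text{ has norm at most }\eps .
\end{equation}
We work on this event, on those of Lemma~\ref{lem:lln}, and on the event that $\nav\Xi\le2$ and $|\|\xi_\mu\|^2/n-1|\le\eps$ for all $\mu$. We take $R^2=16A'/\beta$.

Let $x\ne\xs$ be a critical point with multiplier $t$. Put $y\equiv\Xi x$, $z\equiv\Xi e$ and $S\equiv\{\mu:\max(|y_\mu|,|\ys_\mu|)\ge R\}$. Then $|S|\le8m/R^2\le\beta n$.

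\emph{The multiplier.} We have
\[
t(1-q)=\nabla L^\phi(x)\cdot(x-\xs)=\av{\phi'(y)[\phi(y)-\phi(\ys)](y-\ys)}.
\]
Each term is non-negative because $\phi$ is non-decreasing. We drop the terms in $S$, and we may replace $\phi$ by $\psi$ in the others. With \eqref{eq:ab} this gives
\begin{equation}\label{eq:t}
t\ge2\av{\mathbf 1_{S^c}\,D(y,\ys)\min(z^2,B^2)}\ge\mathsf a+\mathsf b-O(\eps).
\end{equation}

\emph{The Hessian.} Let $V$ be the orthogonal complement of $x$ and $(\xi_\mu)_{\mu\in S}$, and $P$ the projection on $V$. The codimension of $V$ is at most $\beta n+1$, so $\frac1m\sum_\mu\|\xi_\mu-P\xi_\mu\|^2\le4(\beta n+1)$. As $P\xi_\mu=0$ for $\mu\in S$, the mean eigenvalue of the Hessian restricted to $V$ is
\[
\frac1{m\dim V}\sum_{\mu=1}^m\ell_{11}(y_\mu,\ys_\mu)\|P\xi_\mu\|^2-t=\mathsf a-t+O(\eps)\le-\mathsf b_0+O(\eps)<0 .
\]

\emph{The overlap.} Let $v$ be the projection of $\xs$ on the orthogonal complement of $(\xi_\mu)_{\mu\in S}$. By \eqref{eq:span}, $\|v-\xs\|\le\eps$. Since $\Xi v$ vanishes on $S$,
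\[
t\,x\cdot v=\av{\ell_1(y,\ys)\,\Xi v}=\mathsf aq-\mathsf b+O(\eps)=\mathsf a\,x\cdot v-\mathsf b+O(\eps).
\]
Thus $(t-\mathsf a)\,x\cdot v<0$. By \eqref{eq:t} we have $t>\mathsf a$, so $x\cdot v<0$ and $q<\eps<q_0$.
\end{proof}

\subsection{Prescribing the phases of the oscillations}

An oscillation of frequency $K$ acts on the loss through the $m$ phases $K\xi_\mu\cdot x$ modulo $2\pi$. There are more phases than degrees of freedom. Nevertheless, all of them can be prescribed approximately by moving $x$ a distance $O(1/K)$.

\begin{defn}
A matrix $Z\in\R^{m\times d}$ is \emph{$(T,\delta)$-dense} if for all $\theta\in\R^m$ and $x\in\R^d$ there is $v\perp x$ with $\|v\|\le T$ and $\nT{Zv-\theta}\le\delta$.
\end{defn}

\begin{lemma}[Kronecker's theorem in high dimension]\label{lem:kron}
For all $A>1$ and $\delta\in(0,1)$ there is $T=T(A,\delta)\ge1$ such that an $m\times d$ standard Gaussian matrix with $d\le m\le Ad$ is $(T,\delta)$-dense with probability tending to one as $d\to\infty$.
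\end{lemma}

The proof is in Appendix~\ref{app:kron}. Hiding an oscillation in a sigmoid and exploiting it through Kronecker's theorem is an idea of \citet{sontag}, who used it to build small networks of infinite VC dimension. Here the activation is fixed while $n\to\infty$, so we need $T$ to be independent of the dimension.

We use the lemma in the following form. If $Z$ is $(T,\delta)$-dense, $\nav Z\le C$ and $K\ge CT^2/\delta$, then
\begin{equation}\label{eq:phase}
\forall x\in\Sp^{d-1},\ \forall\theta\in\R^m,\ \exists x_1\in B(x,T/K):\quad\nT{KZx_1-\theta}\le2\delta .
\end{equation}
Indeed, take $v$ for the target $\theta-KZx$, and let $x_1$ be $x+v/K$ normalized. Then $\|x_1-x\|\le T/K$ and $\|x_1-x-v/K\|\le T^2/(2K^2)$.

The next lemma is deterministic and is proven in Appendix~\ref{app:ripple}. It says that a fast ripple turns an approximate critical point into many wells. We will need the fact that the tolerance $\gamma$ does not depend on the smoothness constant $C'$.

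\begin{lemma}[Ripples create wells]\label{lem:ripple}
For every $C\ge1$ there are $\gamma,\delta,\kappa\in(0,1)$ such that, for all $C',T,M\ge1$ and $\rho\in(0,1)$, there is $K_0$ for which the following holds for all $K\ge K_0$, $m\ge1$ and $d\ge2$. Let $Z\in\R^{m\times d}$ be $(T,\delta)$-dense with $\nav Z\le C$. Let $F$ be continuous on $\Sp^{d-1}$ and satisfy
\begin{equation}\label{eq:form}
\Big|F(x)-G(x)-\frac{H(x)+\av{a(x)\cos(KZx+\omega)}}K\Big|\le\frac{C'}{K^2}.
\end{equation}
Here $\omega\in\R^m$ and, on the unit ball, $\|\nabla G\|\le C'$ and the maps $\nabla G$, $H$ and $a$ are $C'$-Lipschitz, the last one with values in $(\R^m,\nav\cdot)$. Suppose that at some $x_0\in\Sp^{d-1}$,
\begin{equation}\label{eq:seed}
\|\grad G(x_0)\|\le\gamma,\quad\nav{a(x_0)}\le C,\quad\av{\min(|a(x_0)|,1)\,|Zv|}\ge\frac{\|v\|}C\ \text{ for all }v\perp x_0 .
\end{equation}
Then $B(x_0,\rho)$ contains at least $e^{Md}$ disjoint wells of $F$ of depth $\kappa/K$.
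\end{lemma}

\subsection{The rough phases}

A \emph{window at $R$} is an even $\mathcal C^\infty$ function $\chi:\R\to[0,1]$, supported in $\{R<|t|<R+3\}$ and equal to $1$ on $[R+1,R+2]$. Fix such a window and $\psi\in\cA$. We call the pair $(\Xi,x_0)$ \emph{$C$-admissible} if $\nav\Xi\le C$ and, with $y\equiv\Xi x_0$,
\begin{equation}\label{eq:adm}
\av{\chi(y)\big(\ell_1(y,\ys)\,\Xi v\big)_+}\ge\|v\|/C\qquad\text{for all }v\perp x_0 .
\end{equation}
This means that the gradients of the samples in the window positively span the tangent space, in a quantitative way.

\begin{lemma}[Typical admissibility]\label{lem:typ}
For every $\rho\in(0,1)$ there are $C,A\ge2$ such that, if $\alpha\ge A$, then w.h.p.\ $(\Xi,x_0)$ is $C$-admissible for all $x_0$ with $\|x_0-\xs\|\ge\rho$.
\end{lemma}

\begin{proof}
Let $v\perp x_0$ be a unit vector. The continuous function $\xi\mapsto\chi(\xi\cdot x_0)\big(\ell_1(\xi\cdot x_0,\xi\cdot\xs)\,\xi\cdot v\big)_+$ is non-negative. It is positive at $\xi=(R+1)x_0+sv$ for small $s>0$, because $x_0\cdot\xs<1$. So its Gaussian mean is positive. This mean is a continuous function of the Gram matrix of $(x_0,\xs,v)$, which ranges over a compact set. It is therefore bounded below by a positive constant, and Lemma~\ref{lem:lln} concludes.
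\end{proof}

\begin{proposition}[Roughening inside a window]\label{prop:rough}
Let $C,M\ge1$, $A>1$ and $\rho,\eps_0\in(0,1)$. There are $\phi\in\cA$ and $\delta,h>0$ with the following properties. The function $\phi$ equals $\psi$ outside the support of $\chi$, and $\|\phi-\psi\|_\infty\le\eps_0$. Whenever $\Xi$ is $(T(A,\delta),\delta)$-dense and $(\Xi,x_0)$ is $C$-admissible, $B(x_0,\rho)$ contains at least $e^{Mn}$ disjoint wells of $L^\phi$ of depth $h$.
\end{proposition}

\begin{proof}
We add two oscillations. The first cancels the gradient, and the second is a much faster ripple. Let $\beta>0$ be the minimum of $\psi'$ on the support of $\chi$, and set
\[
\eps\equiv\min\Big(\frac\beta8,\frac1{2\|\psi\|_\infty}\Big),\qquad C_1\equiv\max\Big(2,\,C,\,\frac{2C\|\psi'\|_\infty}\eps\Big).
\]
Let $\gamma,\delta_1,\kappa$ be given by Lemma~\ref{lem:ripple} for the constant $C_1$. For an admissible pair, put $y\equiv\Xi x_0$ and $a_0\equiv\eps\chi(y)[\psi(y)-\psi(\ys)]$. Then $|a_0|\le1$ entrywise, and \eqref{eq:adm} gives
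\begin{equation}\label{eq:a0}
\av{|a_0|\,|\Xi v|}\ge2\|v\|/C_1\qquad\text{for all }v\perp x_0 .
\end{equation}

\emph{Cancelling the gradient.} Let $\Lambda\equiv C^2\|\ell_1\|_\infty$, and let $P$ be the projection on $x_0^\perp$. Consider the compact convex set
\[
\big\{P\,\Xi^\intercal[\lambda\chi(y)\ell_1(y,\ys)]/m:\ \lambda\in[0,\Lambda]^m\big\}\subset x_0^\perp .
\]
Its support function is $\Lambda$ times the left side of \eqref{eq:adm}. So it contains the ball of radius $\Lambda/C\ge\|\grad L^\psi(x_0)\|$ around the origin. Hence there is $\lambda\in[0,\Lambda]^m$ such that
\begin{equation}\label{eq:w}
P\,\Xi^\intercal w=0,\qquad w\equiv[1+\lambda\chi(y)]\,\ell_1(y,\ys).
\end{equation}
Fix a smooth $2\pi$-periodic function $\Psi$ with $\Psi'\ge-1/4$ and $\max\Psi'\ge\Lambda$. Since $\Psi'$ takes every value in $[0,\Lambda]$, there is $\theta\in\R^m$ with $\Psi'(\theta)=\lambda$. Define
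\[
\psi_1(t)\equiv\psi(t)+K_1^{-1}\chi(t)\psi'(t)\Psi(K_1t),\qquad\text{so that}\quad\psi_1'(t)=\psi'(t)[1+\chi(t)\Psi'(K_1t)]+O(1/K_1).
\]
In this step, $O(\cdot)$ hides constants that depend only on $\psi,\chi,\Psi$ and $C$.

Suppose that $\Xi$ is $(T,\delta)$-dense and $K_1\ge CT^2/\delta$. By \eqref{eq:phase} there is $x_1\in B(x_0,T/K_1)$ such that $y'\equiv\Xi x_1$ satisfies $\nT{K_1y'-\theta}\le2\delta$. Then $\nav{\Psi'(K_1y')-\lambda}=O(\delta)$ and $\nav{y'-y}=O(T/K_1)$. Now $\nabla L^{\psi_1}(x_1)=\Xi^\intercal w'/m$ with $w'\equiv\psi_1'(y')[\psi_1(y')-\psi_1(\ys)]$, and these estimates give $\nav{w'-w}=O(\delta+T/K_1)$. By \eqref{eq:w}, $\Xi^\intercal w/m$ is a bounded multiple of $x_0$. Therefore
\[
\|\grad L^{\psi_1}(x_1)\|=O(\delta+T/K_1).
\]
Let $a(x)\equiv\eps\chi(\Xi x)[\psi_1(\Xi x)-\psi_1(\ys)]$. We have $\nav{a(x_1)-a_0}=O(T/K_1)$. A unit vector $v\perp x_1$ satisfies $|v\cdot x_0|\le T/K_1$, so \eqref{eq:a0} yields
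\[
\av{\min(|a(x_1)|,1)\,|\Xi v|}\ge2/C_1-O(T/K_1).
\]
We now choose $\delta\le\delta_1$ small, then $T=T(A,\delta)$, then $K_1$ large. This ensures that \eqref{eq:seed} holds at $x_1$ for $G=L^{\psi_1}$ and the constant $C_1$. It also ensures that $T/K_1\le\rho/2$, that $\|\psi_1-\psi\|_\infty\le\eps_0/2$, and that $\psi_1'\ge\beta/2$ on the support of $\chi$. The function $\psi_1$ does not depend on $\Xi$, $x_0$ or $n$.

\emph{Adding the ripple.} Let $\phi(t)\equiv\psi_1(t)+\eps K^{-1}\chi(t)\cos(Kt)$. As $\eps\le\beta/8$, for large $K$ we have $\phi\in\cA$ and $\|\phi-\psi\|_\infty\le\eps_0$. Expanding the square shows that $F=L^\phi$ satisfies \eqref{eq:form} with $Z=\Xi$, $\omega=0$, the functions $G$ and $a$ above, and
\[
H(x)=-\eps\av{[\psi_1(\Xi x)-\psi_1(\ys)]\,\chi(\ys)\cos(K\ys)}.
\]
The constant $C'$ depends on $\psi_1,\chi,\eps$ and $C$, but not on $K$. For $K$ large, Lemma~\ref{lem:ripple} applied at $x_1$ with radius $\rho/2$ gives the claim, with $h=\kappa/K$.
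\end{proof}

\subsection{Construction of the activation}\label{sec:constr}

We may assume $\eps<1$. Starting from $\phi_0$, we build $\phi_k\in\cA$ from $\psi=\phi_{k-1}$ in three steps. Conditions that refer to an earlier stage are void for $k=1$.
\begin{enumerate}
\item Apply Proposition~\ref{prop:benign} with $q_0=1/k$. Increase its constant $A$ so that $A\ge2$ and $A>\max J_{k-1}$, and set $I_k\equiv[A,e^A]$. Let $R_k\ge\max(1/\eps,R_{k-1}+3)$ be at least the radius $R$ given for $A'=e^A$.
\item Fix a window $\chi_k$ at $R_k$ and apply Lemma~\ref{lem:typ} with $\rho=1/(3k)$. Let $C_k$ be at least its constant $C$. Increase its constant $A$ so that $A>\max I_k$, and set $J_k\equiv[A,e^A]$ and $A_k\equiv1+\max J_k$.
\item Choose $M_k\ge k$. Let $\phi_k,\delta_k,h_k$ be given by Proposition~\ref{prop:rough} for $C_k$, $M_k$, $A_k$, $\rho=1/(3k)$ and
\[
\eps_0=2^{-k}\min\Big(\eps,\ \min_{j<k}\frac{h_j}{16(\|\phi_0\|_\infty+1)}\Big).
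\]
\end{enumerate}
The numbers $R_k$, $C_k$ and $M_k$ can be taken as large as we wish at the moment they are chosen. We will use this freedom in Section~\ref{sec:ann}.

The windows are disjoint and go to infinity. So $\phi=\phi_\infty\equiv\lim_k\phi_k$ is $\mathcal C^\infty$ and has a positive derivative. It is within $\eps$ of $\phi_0$, and equal to $\phi_0$ on $[-1/\eps,1/\eps]$. We check $(i)$ and $(ii)$ at level $k$ for every $\phi_N$ with $k\le N\le\infty$.

The function $\phi_N$ is increasing and equals $\phi_{k-1}$ on $[-R_k,R_k]$. Proposition~\ref{prop:benign} gives $(i)$.

Let $\alpha\in J_k$ and $\rho=1/(3k)$. Every cap of radius $1/k$ contains a cap $B(x_0,\rho)$ with $\|x_0-\xs\|\ge\rho$. By Lemmas~\ref{lem:kron} and~\ref{lem:typ} and Proposition~\ref{prop:rough}, w.h.p.\ all these caps contain $e^{M_kn}$ disjoint wells of $L^{\phi_k}$ of depth $h_k$. For any data,
\begin{equation}\label{eq:stable}
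\|L^{\phi_N}-L^{\phi_k}\|_\infty\le4(\|\phi_0\|_\infty+1)\,\|\phi_N-\phi_k\|_\infty\le h_k/4 .
\end{equation}
These wells are therefore wells of $L^{\phi_N}$ of depth $h_k/2$. This gives $(ii)$ and proves Theorem~\ref{thm:main}.\qed

\section{The annealed complexity and rare instances}\label{sec:ann}

At small $\alpha$, a distant window is almost empty in a typical instance. However, the probability that a given point sends all the samples into it is only exponentially small, and its rate does not depend on the frequencies of the oscillations. To exploit this for every $\alpha>1$, we need the following lemma, proven in Appendix~\ref{app:spread}.

\begin{lemma}[Gaussian subspaces are spread out]\label{lem:spread}
For every $\eps>0$ there is $c>0$ with the following property. Let $Z$ be an $N\times d$ standard Gaussian matrix with $N\ge(1+\eps)d$. Let $\nu$ be uniformly distributed on $\{u\in\R^N:\nav u=1\}$, and not necessarily independent of $Z$. With probability tending to one as $N\to\infty$, $\av{\min(|\nu|,1)\,|Zv|}\ge c\|v\|$ for all $v\in\R^d$.
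\end{lemma}

\begin{lemma}[Rare admissibility]\label{lem:rare}
For every $k\ge1$ there is $R^{(k)}$ such that, for every $\psi\in\cA$ and every window at $R\ge R^{(k)}$, there are $C\ge1$ and $p\in(0,1)$ with the following property. Let $\alpha\ge1+1/k$, and let $x_0$ be deterministic with $x_0\cdot\xs\le1-1/k$. Let $\mathcal D$ be an event that holds w.h.p.\ and depends only on the restriction $Z$ of $\Xi$ to $x_0^\perp$. Then for large $n$,
\[
\PP\big[\mathcal D\text{ holds and }(\Xi,x_0)\text{ is }C\text{-admissible}\big]\ge p^m/2 .
\]
\end{lemma}

\begin{proof}
The vector $y\equiv\Xi x_0$ is independent of $Z$. With $q\equiv x_0\cdot\xs$, we have $\ys=qy+b$, where $b\equiv Z(\xs-qx_0)$. Given $Z$, draw $\nu$ uniformly in $\ker Z^\intercal\cap\{\nav u=1\}$, independently of $y$. The law of $Z$ is invariant under rotations of $\R^m$, so $\nu$ is uniform on $\{\nav u=1\}$.

W.h.p.\ the event $\mathcal D$ holds, $\nav Z\le2$, $\av{\nu^4}\le4$, and the conclusion of Lemma~\ref{lem:spread} holds with a constant $c=c(k)$. Fix such a pair $(Z,\nu)$ and a unit vector $v\perp x_0$. Since $\av{\nu\,Zv}=0$, we have $\av{(\nu\,Zv)_+}\ge c/2$.

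Call a sample \emph{good} if $|\nu_\mu|\le B$ and $|b_\mu|\le B$. The fraction of other samples is at most $5/B^2$. By H\"older's inequality they contribute at most $2(20/B^2)^{1/4}$ to $\av{(\nu\,Zv)_+}$. We choose $B=B(k)$ so that this is at most $c/4$, and set $R^{(k)}\equiv k(B+1)$.

Let $\sigma_\mu$ be the sign of $\nu_\mu$, and let $p$ be the standard Gaussian measure of $[R+1,R+2]$. With conditional probability $p^m$, we have $\sigma_\mu y_\mu\in[R+1,R+2]$ for all $\mu$. On this event $\chi(y)=1$ and $\nav\Xi\le R+4$. A good sample satisfies $\sigma_\mu(y_\mu-\ys_\mu)\ge R/k-B\ge1$, and so
\[
\sigma_\mu\ell_1(y_\mu,\ys_\mu)\ge\psi'(y_\mu)\,|\psi(y_\mu)-\psi(y_\mu-\sigma_\mu)|\ge c',
\]
where $c'>0$ depends only on $\psi$ and $R$. The left side of \eqref{eq:adm} is then at least $(c'/B)(c/4)$ for all unit vectors $v\perp x_0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ann} and~\ref{thm:finite}]
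At stage $k$ of the construction, we take $R_k\ge R^{(k)}$. With $C$ and $p$ given by Lemma~\ref{lem:rare} for $\phi_{k-1}$ and $\chi_k$, we take $C_k\ge C$ and $M_k\ge k+A_k\ln(1/p)$.

Let $1+1/k\le\alpha\le\max J_k$, and let $Q$ have length at least $4/k$. Choose $x_0$ whose overlap is the midpoint of $Q$. Then $x_0\cdot\xs\le1-1/k$, and all points of $B(x_0,1/(3k))$ have overlap in $Q$. Let $\mathcal D$ be the event that $Z$ is $(T(A_k,\delta_k),\delta_k)$-dense. It holds w.h.p.\ by Lemma~\ref{lem:kron}. It implies the same property for $\Xi$, by applying the definition to the projection of $x$ on $x_0^\perp$. Lemma~\ref{lem:rare}, Proposition~\ref{prop:rough} and \eqref{eq:stable} show that, for every $\phi_N$ with $k\le N\le\infty$ and for large $n$,
\[
\EE\,\Min_n(Q)\ge\tfrac12\,p^me^{M_kn}\ge\tfrac12\,e^{kn}.
\]
For $N=\infty$ and fixed $\alpha$ and $Q$, this applies to all large $k$, which proves Theorem~\ref{thm:ann}. For finite $N$ we take $k=N$. Together with Section~\ref{sec:constr}, this proves the first part of Theorem~\ref{thm:finite}. The converse part is Proposition~\ref{prop:benign} with $\phi=\psi$ and $A'=\alpha$.
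\end{proof}

\section{Mixtures of activations and arbitrary phase diagrams}\label{sec:mix}

This section proves Theorem~\ref{thm:mix}. When $g$ is large, the types with the largest gains act as linear constraints, as long as they provide fewer than $n$ samples in total. The landscape is then governed by the first type that makes the system overdetermined, and this type changes with $\alpha$.

\subsection{The dominant type}

The sets $\mathcal B$ and $\mathcal R$ are compact and disjoint. We can thus choose $1=\alpha_0<\alpha_1<\dots<\alpha_r=\infty$ outside $\mathcal B\cup\mathcal R$ such that no interval $(\alpha_{j-1},\alpha_j)$ meets both sets. We give type $j$ the probability $1/\alpha_{j-1}-1/\alpha_j$, and we set $\phi^{(j)}=g^jf_j$. Here $f_j(t)=t+\cos(Kt)/(2K)$ if $(\alpha_{j-1},\alpha_j)$ meets $\mathcal R$, and $f_j(t)=t$ otherwise. In both cases $1/2\le f_j'\le3/2$. We will choose $K$ first and $g$ afterwards.

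Fix $\alpha\in\mathcal B\cup\mathcal R$, let $j$ be such that $\alpha\in(\alpha_{j-1},\alpha_j)$, and condition on the types. Let $N$ be the number of samples of type $j$, and let $\Xi_0$ be their data matrix. Let $E$ be the orthogonal complement of the data of types larger than $j$, and $d\equiv\dim E$. By the law of large numbers,
\[
\frac dn\to1-\frac\alpha{\alpha_j}>0,\qquad\frac{N-d}n\to\frac\alpha{\alpha_{j-1}}-1>0 .
\]
By compactness there is $\eps>0$, independent of $\alpha$, such that w.h.p.\ $d\ge\eps n$, $N\ge(1+\eps)d$ and $m\le n/\eps$. Below, $c$ and $C$ are positive constants that depend only on $\eps$ and may change from line to line.

Let $P$ be the projection on $E$ and $P^\perp\equiv\mathrm I-P$. Given $E$, the restriction $Z$ of $\Xi_0$ to $E$ is an $N\times d$ standard Gaussian matrix. We split the rescaled loss according to the types smaller than, equal to, and larger than $j$:
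\[
F\equiv\frac m{Ng^{2j}}L^{\mathrm{mix}}=F_-+F_0+F_+ .
\]
By (G2) and the bounds on the derivatives $f_i'$, w.h.p.\ we have on the unit ball
\begin{equation}\label{eq:split}
0\le F_-\le Cg^{-2},\qquad0\le F_0\le C,\qquad\|\nabla F_0\|\le C,\qquad F_+(x)\ge cg^2\|P^\perp(x-\xs)\|^2 .
\end{equation}
Moreover $F_+(x)$ depends only on $P^\perp x$, and it vanishes when $P^\perp x=P^\perp\xs$.

\subsection{The ratios in \texorpdfstring{$\mathcal R$}{R}}

The subspace $E$ is uniformly distributed, so $\varrho\equiv\|P\xs\|\ge c$ w.h.p. Put $u^\star\equiv P^\perp\xs$ and $w^\star\equiv P\xs/\varrho$. We first consider the points $x=u^\star+\varrho w$, with $w$ in the unit sphere of $E$. Let $K'\equiv\varrho K$ and $\omega\equiv K\Xi_0\xs-K'Zw^\star$. Then
\[
f_j(\Xi_0x)-f_j(\Xi_0\xs)=\varrho\Big[Z(w-w^\star)+\frac{\cos(K'Zw+\omega)-\cos(K\Xi_0\xs)}{2K'}\Big].
\]
Hence $\varrho^{-2}F_0$, as a function of $w$, has the form \eqref{eq:form} at frequency $K'$, with
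\[
G(w)=\tfrac12\nav{Z(w-w^\star)}^2,\qquad a(w)=\tfrac12Z(w-w^\star),\qquad H(w)=-\av{a(w)\cos(K\Xi_0\xs)}.
\]
Let $w_0$ be a maximizer of $G$ on the unit sphere of $E$, chosen as a measurable function of $E$ and $Z^\intercal Z$. Then $\grad G(w_0)=0$, and w.h.p.\ $c\le\nav{a(-w^\star)}\le\nav{a(w_0)}\le C$. Rotations of $\R^N$ preserve both $Z^\intercal Z$ and the law of $Z$, so the direction of $a(w_0)$ is uniform. By Lemma~\ref{lem:spread}, condition \eqref{eq:seed} holds w.h.p.\ with a constant that depends only on $\eps$.

We fix $K$ large in terms of $\eps$ and $M$. By Lemmas~\ref{lem:kron} and~\ref{lem:ripple}, the function $w\mapsto F_0(u^\star+\varrho w)$ has w.h.p.\ at least $e^{Md/\eps}\ge e^{Mn}$ disjoint wells of depth $h=c/K$.

It remains to lift these wells to $\Sp^{n-1}$. For $u\in E^\perp$ with $\|u\|<1$, let $x(u,w)\equiv u+\sqrt{1-\|u\|^2}\,w$. This map is a homeomorphism onto an open subset of $\Sp^{n-1}$. Since $\|u^\star\|^2=1-\varrho^2$ and $\varrho\ge c$, \eqref{eq:split} gives $s>0$, depending only on $\eps$ and $K$, such that
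\[
\|u-u^\star\|\le s\quad\Longrightarrow\quad\|u\|<1\ \text{ and }\ |F_0(x(u,w))-F_0(x(u^\star,w))|\le h/4 .
\]
We take $g$ so large that $F_-\le h/4$, and that $F_+>h+\max F_0$ when $\|u-u^\star\|=s$.

Let $W$ be one of the wells, with centre $w_1$, and let $x_1\equiv x(u^\star,w_1)$. Then $F(x_1)\le F_0(x_1)+h/4$. On the boundary of the compact set $\{x(u,w):\|u-u^\star\|\le s,\ w\in W\}$, either $w\in\partial W$ or $\|u-u^\star\|=s$. In both cases $F\ge F_0(x_1)+3h/4$. So this set contains a local minimum of $F$. These sets are disjoint, which gives $e^{Mn}$ local minima.

\subsection{The ratios in \texorpdfstring{$\mathcal B$}{B}}

Now $f_j(t)=t$. Let $\tau\equiv\lim d/N\in[\eps^2,1/(1+\eps)]$ and $\lambda\equiv(1-\sqrt\tau)^2\ge c$. By (G2), w.h.p.\ $\nav{Zv}^2\ge0.9\lambda\|v\|^2$ for all $v\in E$. The spectral measure of $Z^\intercal Z/N$ converges to the law of \citet{mp}, whose density is positive on $((1-\sqrt\tau)^2,(1+\sqrt\tau)^2)$ and continuous in $\tau$. So w.h.p.\ there is a subspace $V\subset E$ of dimension at least $cn$ on which $\nav{Zv}^2\le1.2\lambda\|v\|^2$.

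Let $x\ne\xs$ be a critical point of $F$ with multiplier $t$. Put $e\equiv(x-\xs)/\|x-\xs\|$ and $s\equiv\|P^\perp e\|$. As in \eqref{eq:t}, we take the scalar product of $\nabla F(x)=tx$ with $x-\xs$. We drop the contributions of the types smaller than $j$, which are non-negative. This gives
\[
\frac t2\ge\nav{\Xi_0e}^2+cg^2s^2\ge0.9\lambda-Cs+cg^2s^2\ge0.9\lambda-\frac C{g^2}.
\]
On $V\cap x^\perp$, the form $\nabla^2F_+$ vanishes and $\nabla^2F_0\le1.2\lambda$. Moreover $\nabla^2F_-=\frac1N\sum_\mu d_\mu\xi_\mu\xi_\mu^\intercal$ with $|d_\mu|\le3Kg^{-2}(1+|\xi_\mu\cdot(x-\xs)|)$. W.h.p.\ $\|\xi_\mu\|^2\le2n$ for all $\mu$ and $\nav\Xi\le2$, so the trace of $\nabla^2F_-$ on any subspace is at most $CKn/g^2$. The mean eigenvalue of the Hessian restricted to $V\cap x^\perp$ is therefore at most
\[
1.2\lambda-1.8\lambda+CK/g^2 .
\]
This is negative when $g$ is large in terms of $\eps$ and $K$. None of our conditions on $K$ and $g$ depends on $\alpha\in\mathcal B\cup\mathcal R$, so Theorem~\ref{thm:mix} is proven.\qed

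\appendix
\section{Technical steps of the proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:lln}}\label{app:lln}

Since $f$ is continuous with linear growth, there is a compactly supported Lipschitz function $f_0$ with $|f(u)-f_0(u)|\le\frac\eps{40}(1+\|u\|^2)$. Let $\Lambda\ge1$ be a Lipschitz constant of $f_0$. On the event $\nav\Xi\le2$, replacing $f$ by $f_0$ changes the deviation by at most $\frac\eps{40}(13+4)\le\eps/2$.

For fixed $v_1,v_2,v_3$, the empirical mean of $f_0$ is a $\Lambda\sqrt{3/m}$-Lipschitz function of $\Xi$. By (G1), its deviation exceeds $\eps/4$ with probability at most $2\exp(-m\eps^2/(96\Lambda^2))$. Moving each $v_i$ by at most $s\equiv\min(1,\eps/(24\Lambda))$ changes the deviation by at most $6\Lambda s\le\eps/4$. The sphere has an $s$-net with at most $(3/s)^n$ points. A union bound concludes as soon as $\alpha\eps^2/(96\Lambda^2)>3\ln(3/s)$.\qed

\subsection{Proof of Lemma~\ref{lem:kron}}\label{app:kron}

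We smooth by a Gaussian and use Fourier series, as is common for lattices \citep{regev}. This only shows that the reachable set has measure $e^{-\eps m}$. We then improve the bound by concentration, in the manner of \citet{frieze}, and finish by adding the set to itself.

Let $\sigma\equiv\delta/14$. Choose $\tau\ge1$ so large that $B\equiv\frac12\ln(1+2\tau^2)$ satisfies
\[
\sum_{j\in\mathbb Z}e^{-Bj^2}\le e^{\sigma^2/2}\qquad\text{and}\qquad B\ge A\ln\sum_{j\in\mathbb Z}e^{-\sigma^2j^2}.
\]
We prove the lemma with $T=4\tau$.

\paragraph{A second moment}
Let $w\sim\mathcal N(0,\frac{\tau^2}d\mathrm I_d)$ and $e\sim\mathcal N(0,\sigma^2\mathrm I_m)$ be independent. For fixed $Z$, let $f$ be the density of $Zw+e$ modulo $2\pi$ with respect to the uniform probability measure $\lambda$ on the torus $(\R/2\pi\mathbb Z)^m$. By Parseval's identity,
\[
\int f^2\,\mathrm d\lambda=\sum_{k\in\mathbb Z^m}\exp\Big(-\frac{\tau^2}d\|Z^\intercal k\|^2-\sigma^2\|k\|^2\Big).
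\]
By concavity, $\frac12\ln(1+2\tau^2s)\ge B\min(s,1)$ for all $s\ge0$. Averaging over $Z$, we get
\begin{align*}
\EE\int f^2\,\mathrm d\lambda&=\sum_{k\in\mathbb Z^m}\Big(1+\frac{2\tau^2\|k\|^2}d\Big)^{-d/2}e^{-\sigma^2\|k\|^2}\\
&\le\sum_{k\in\mathbb Z^m}e^{-B\|k\|^2}+e^{-Bd}\sum_{k\in\mathbb Z^m}e^{-\sigma^2\|k\|^2}\le e^{\sigma^2m/2}+1 .
\end{align*}
By Markov's inequality and (G2), w.h.p.\ $\int f^2\,\mathrm d\lambda\le e^{\sigma^2m}$ and $\nav Z\le3$. We fix such a matrix $Z$. This event does not involve $x$ or $\theta$.

\paragraph{The reachable set}
It suffices to treat a unit vector $x$. Consider the compact set
\[
\mathcal G\equiv\{Zv+e'\bmod2\pi:\ v\perp x,\ \|v\|\le2\tau,\ \nav{e'}\le3\sigma\}.
\]
For $d$ large, uniformly in $x$, the event that $\|w\|\le2\tau$, $\nav e\le2\sigma$ and $|w\cdot x|\le\sigma/3$ has probability at least $1/2$. On this event $Zw+e\in\mathcal G$, as one sees by taking $v=w-(w\cdot x)x$. So $\int_{\mathcal G}f\,\mathrm d\lambda\ge1/2$, and the Cauchy-Schwarz inequality gives $\lambda(\mathcal G)\ge e^{-\sigma^2m}/4$.

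\paragraph{Concentration}
Let $\Delta(u)$ be the distance from $u$ to $\mathcal G$ for $\nT\cdot$. The measure $\lambda$ is the image of the standard Gaussian measure under the entrywise map $2\pi\Phi$, where $\Phi$ is the normal distribution function. As a function of the Gaussian vector, $\Delta$ is $\sqrt{2\pi/m}$-Lipschitz. It vanishes on $\mathcal G$, so (G1) gives
\[
\tfrac14e^{-\sigma^2m}\le\lambda(\mathcal G)\le\exp\Big(-\frac m{4\pi}\Big(\int\Delta\,\mathrm d\lambda\Big)^2\Big).
\]
Hence $\int\Delta\,\mathrm d\lambda\le4\sigma$ for large $m$.

Let $\theta$ be arbitrary. The map $u\mapsto\theta-u$ preserves $\lambda$, so there is $u$ with $\Delta(u)+\Delta(\theta-u)\le8\sigma$. Thus $\theta$ is within $8\sigma$ of a sum of two points of $\mathcal G$. This gives $v_1,v_2\perp x$ of norm at most $2\tau$ such that $\nT{Z(v_1+v_2)-\theta}\le14\sigma=\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:ripple}}\label{app:ripple}

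Set
\[
\eta\equiv\frac1{4C^3},\qquad\kappa\equiv\frac{\eta^2}{256C^2},\qquad\gamma\equiv\frac\kappa\eta,\qquad\delta\equiv\frac\kappa{4C}.
\]
Let $s\in(0,\rho/2)$ be small enough in terms of $C$ and $C'$, and let $K\ge\max((T+1)/s,\,CT^2/\delta)$. Below, $O(s)$ hides constants that depend only on $C$ and $C'$. We write $a\equiv a(x_0)$ and $\bar a\equiv\min(|a|,1)$. Let $\theta_\mu\equiv\pi$ if $a_\mu\ge0$, and $\theta_\mu\equiv0$ otherwise. Then $a\,[\cos(\theta+u)-\cos\theta]=|a|\,(1-\cos u)$ for all $u\in\R^m$.

\paragraph{One well}
Let $x\in B(x_0,s)$. By \eqref{eq:phase} there is $x_1\in B(x,T/K)$ with $\nT{KZx_1+\omega-\theta}\le2\delta$. The cap $B(x_1,\eta/K)$ is contained in $B(x_0,2s)$, and we show that it is a well.

A point of its boundary has the form $x'=x_1+v/K$ with $\|v\|=\eta$ and $v\cdot x_1=-\eta^2/(2K)$. In particular $|v\cdot x_0|\le3s$. Put $u\equiv Zv$. By \eqref{eq:form} and the Lipschitz bounds,
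\begin{align}
K[F(x')-F(x_1)]&=\grad G(x_0)\cdot v+\av{a\,[\cos(KZx_1+\omega+u)-\cos(KZx_1+\omega)]}+O(s)\nonumber\\
&\ge-\gamma\eta+\av{|a|\,(1-\cos u)}-4C\delta-O(s).\label{eq:barrier}
\end{align}
In the second line we replaced $KZx_1+\omega$ by $\theta$ in both cosines and used the Cauchy-Schwarz inequality.

By \eqref{eq:seed}, $\av{\bar a|u|}\ge\eta/C-O(s)\ge\eta/(2C)$. The entries with $|u_\mu|>1$ contribute at most $\av{u^2}\le C^2\eta^2=\eta/(4C)$ to this mean. Since $1-\cos t\ge t^2/4$ for $|t|\le1$, and $|a|\ge\bar a^2$,
\[
\av{|a|\,(1-\cos u)}\ge\tfrac14\av{\bar a^2u^2\mathbf 1_{|u|\le1}}\ge\tfrac14\av{\bar a|u|\mathbf 1_{|u|\le1}}^2\ge\frac{\eta^2}{64C^2}=4\kappa .
\]
So \eqref{eq:barrier} is at least $2\kappa-O(s)\ge\kappa$, and $B(x_1,\eta/K)$ is a well of depth $\kappa/K$.

\paragraph{Many wells}
The projection of $B(x_0,s)$ on $x_0^\perp$ contains the ball of radius $s/2$. By comparing volumes, $B(x_0,s)$ contains at least $(sK/(6T+6))^{d-1}$ points at mutual distance at least $3(T+1)/K$. The centres of the corresponding wells are at mutual distance at least $(T+3)/K>2\eta/K$, so the wells are disjoint. Their number is at least $e^{Md}$ as soon as $sK/(6T+6)\ge e^{2M}$.\qed

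\subsection{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

Define $\zeta>0$ by $(1+\eps)^{-1/2}=1-3\zeta$. Choose $\beta\in(0,1/4)$ so small that $\sqrt{1-2\beta}\ge1-\zeta$ and that the entropy $-2\beta\ln(2\beta)-(1-2\beta)\ln(1-2\beta)$ is less than $\zeta^2/2$. We apply (G2) with $s=\zeta\sqrt N$ and take a union bound over subsets of rows. It follows that w.h.p.\ every submatrix of $Z$ formed by at least $(1-2\beta)N$ rows has smallest singular value at least $\zeta\sqrt N$.

W.h.p.\ we also have $\nav Z\le2$. Moreover, w.h.p.\ at most $\beta N$ entries of $\nu$ satisfy $|\nu_\mu|<\beta$, because the standard Gaussian measure of $(-\beta,\beta)$ is less than $0.8\beta$.

For a unit vector $v$, at most $\beta N$ entries of $Zv$ exceed $2/\sqrt\beta$ in absolute value. Let $I$ be the set of indices that belong to neither of these two exceptional sets. Then $|I|\ge(1-2\beta)N$, and
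\[
\av{\min(|\nu|,1)\,|Zv|}\ge\beta\cdot\frac{\sqrt\beta}2\cdot\frac1N\sum_{\mu\in I}(Zv)_\mu^2\ge\frac{\beta^{3/2}\zeta^2}2 .
\]
This proves the lemma with $c=\beta^{3/2}\zeta^2/2$.\qed

\end{document}
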